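# The Price of Exact Incremental Record Linkage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gruenheid, Dong and Srivastava proposed five properties under which a clustering can be repaired exactly, after an update, by reclustering neighboring clusters. We ask how well a method with these properties can cluster. Correlation clustering was claimed to have all five, but we show that it does not. In fact, no deterministic method that has them approximates it within any constant. For randomized methods, the best ratio lies between $10/9$ and $3-\varepsilon$, for an absolute constant $\varepsilon>0$.

Our method tosses a coin between the PIVOT algorithm and the naive rule that adds each record to its cheapest cluster. We prove that in random order the naive rule is a constant-factor approximation, and that it is nearly optimal on every input on which PIVOT is nearly at its worst. Since neither rule moves a record, we also obtain a $(3-\varepsilon)$-competitive algorithm for online correlation clustering in random order, where the best known ratio was 3.

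## 1. INTRODUCTION

Record linkage groups the records that describe the same entity. When the data change, one would like to revisit only the clusters near the change and still obtain the batch result. Gruenheid et al. [10] designed an algorithm, ITERATIVE, for this purpose. They tied its exactness to five properties of the batch method: connectivity, locality, monotonicity, exchangeability and separability. Their one example of a method with all five is correlation clustering [2]. That example fails.

EXAMPLE 1.1. *Take records $a,b,c,d$ with $s(a,b)=s(c,d)=5/6$, $s(b,c)=1$, and all other similarities 0. On $\{a,b,c\}$, the clustering $\{a\},\{b,c\}$ has penalty $5/6$ and every other clustering has penalty at least $7/6$. The same holds for $\{b,c\},\{d\}$ on $\{b,c,d\}$. Separability would therefore make $\{a\},\{b,c\},\{d\}$ optimal, and ITERATIVE returns this clustering when $d$ is inserted last. Its penalty is $5/3$, but the optimum $\{a,b\},\{c,d\}$ has penalty $4/3$. This refutes the separability claim of Theorem 3.3 and the optimality claim of Corollary 3.16 in [10].* □

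This raises a question: how much quality must a method give up in order to have the five properties? We make three contributions.

- First, we show that some loss is unavoidable. Deterministic methods have unbounded approximation ratio, and randomized methods have ratio at least $10/9$.
- Second, we revisit the naive rule that [10] sets aside because it cannot correct its mistakes. Used as a *batch* method, in a fixed random order of the record IDs, it has all five properties and a constant ratio.
- Third, as our main result, we show that the naive rule and PIVOT [1] fail on different inputs. A mixture of the two has all five properties and ratio $3-\varepsilon$. To our knowledge, it is also the first irrevocable online algorithm with ratio below 3 under random arrivals.

The $\varepsilon$ given by our proof is very small, and we do not compute it.

Section 2 states the problem and Section 3 proves the lower bounds. Section 4 presents the method and Section 5 analyzes it. Section 6 discusses related work and Section 7 concludes.

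## 2. PROBLEM STATEMENT

### 2.1 Problem definition

A similarity graph $G$ has a finite set $V\subset\mathbb N$ of record IDs and a similarity $s(u,v)\in[0,1]$ for each pair. Pairs of positive similarity are *edges*, and two clusters are *adjacent* if an edge joins them. The penalty $CC(\mathcal C)$ of a clustering $\mathcal C$ charges $1-s(u,v)$ for each pair in one cluster and $s(u,v)$ for each other pair. Its minimum is $\mathrm{OPT}$.

A *method* $F$ ranks the clusterings of every graph. The best-ranked clusterings are *$F$-optimal*.

DEFINITION 2.1 (LINKAGE PROPERTIES [10]).

- *Connectivity:* merging two non-adjacent clusters always worsens the rank.
- *Locality:* if no edge joins $G_1$ and $G_2$, a union of $F$-optimal clusterings of the two is $F$-optimal for $G_1\cup G_2$.
- *Monotonicity:* an $F$-optimal clustering remains so when a similarity inside a cluster rises or one across clusters falls.
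- *Exchangeability:* any subfamily of an $F$-optimal clustering is $F$-optimal for the subgraph it covers. Replacing it by another $F$-optimal clustering of that subgraph preserves $F$-optimality.
- *Separability:* let $G_1,G_2,G_3$ partition $G$, with no edge between $G_1$ and $G_3$. If $G_1\cup G_2$ and $G_2\cup G_3$ have $F$-optimal clusterings in which no cluster meets two parts, then so does $G$. □

We write $F(G)$ for an $F$-optimal clustering, taking one of largest penalty if there are several. A *randomized method* is a distribution over methods, sampled once and independently of the data. It has a property if the sampled method always has it. It has *ratio* $\rho$ if $\mathbb E\,CC(F(G))\le\rho\,\mathrm{OPT}$ for every $G$. We seek the least ratio compatible with the five properties.

### 2.2 Background

Two familiar rules scan the records in some order. Each record $v$ makes a *bid* for every current cluster, bids 0 for a new empty cluster, and joins the cluster with the highest bid. Ties go to the empty cluster, and then to the oldest cluster.

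**NAIVE** bids $\sum_{u\in C}(2s(u,v)-1)$ for $C$, which minimizes the penalty that $v$ adds. This is the baseline of [10, Section 1], instantiated for correlation clustering. It is also known as VOTE [7].

**PIVOT** [1] bids $1$ if $s(p,v)>U_{pv}$, where $p$ is the first record of $C$, and bids $-1$ otherwise. The thresholds $U_{pv}$ are independent and uniform in $(0,1)$. In random order, PIVOT has ratio 3 (see [15] for weighted graphs).

We order the IDs by independent uniform hash values, so the scan order of any fixed graph is uniformly random.

## 3. LIMITS OF EXACT REPAIR

Both lower bounds use only exchangeability and separability.

LEMMA 3.1. *Let $F$ be exchangeable and separable. If every family of pairwise adjacent clusters of $\mathcal C$ is $F$-optimal for the subgraph it covers, then $\mathcal C$ is $F$-optimal.* □

PROOF. We use induction on the number of clusters. If all are pairwise adjacent, there is nothing to prove. Otherwise let $G_1,G_3$ be two non-adjacent clusters and let $G_2$ be the rest. By induction, $\mathcal C$ is $F$-optimal on $G_1\cup G_2$ and on $G_2\cup G_3$, and hence on each $G_i$. Separability gives an $F$-optimal clustering of $G$ that respects the three parts. Exchange its pieces for those of $\mathcal C$. □

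THEOREM 3.2 (LOWER BOUNDS). *An exchangeable and separable method has no finite ratio if it is deterministic, and has ratio at least $10/9$ if it is randomized.* □

PROOF. *Deterministic:* Suppose the ratio is $\rho$. Choose integers $k>4\rho$ and $h>\rho k^2+1$, and a prime $q\ge hk$. For each point $p\in\mathbb F_q^2$, create a block of records $(p,1),\dots,(p,h)$ with all similarities 1. Color $p$ by its first coordinate, read in $\{0,\dots,q-1\}$, modulo $k$. Give $(p,i)$ and $(p',i)$ similarity 1 if $p,p'$ have different colors and lie on a line of slope $i$. All other similarities are 0.

Two blocks share at most one edge, and at most $k$ blocks are pairwise adjacent. On such a family, clustering by blocks costs at most $k^2/2$. Any other clustering differs from it on at least $h-1$ pairs, so it costs more than $\rho k^2/2$. Thus the blocks are $F$-optimal on each such family and, by Lemma 3.1, on the whole graph.

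Clustering by blocks gives every record at least $q-\lceil q/k\rceil\ge q/2$ disagreements. Now form instead a cluster $\{(p,i):p\in\ell\}$ for each line $\ell$ of each slope $i\le h$. Every record then has at most $h+q/k\le 2q/k$ disagreements. Hence $\rho\ge k/4$, a contradiction.

*Randomized:* Let the ratio be $1+r$. On each of the two triples in Example 1.1, missing the optimum adds at least $1/3$ to a penalty of $5/6$. This can happen with probability at most $5r/2$. If neither optimum is missed, Lemma 3.1 makes $\{a\},\{b,c\},\{d\}$ $F$-optimal. So $(1-5r)/3\le 4r/3$, which gives $r\ge1/9$. □

## 4. SEQUENTIAL SOLUTION

### 4.1 Sequential methods

Call a scanning rule *sequential* if it uses a fixed order of the IDs, breaks ties as in Section 2.2, and satisfies three conditions for nonempty $C$:

- The bid of $v$ for $C$ depends only on the IDs of $v$ and of the records in $C$, and on the similarities $s(u,v)$, $u\in C$.
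- The bid is nondecreasing in these similarities.
- The bid is negative when they all vanish.

Once their random choices are fixed, NAIVE and PIVOT are sequential.

A sequential rule ranks clusterings lexicographically. Given two clusterings, find the first record that they place differently among the earlier records. The placement that this record prefers wins. The unique best clustering is the output of the scan.

THEOREM 4.1 (EXACT REPAIR). *Let $F$ be sequential.*

1. *$\mathcal C=F(G)$ if and only if $F$ reproduces each cluster of $\mathcal C$, and each adjacent pair of clusters, on the subgraph it covers.*
2. *$F$ has all five properties.*
3. *Rerunning $F$ on a union of clusters either changes nothing or improves the rank.* □

PROOF. We have $\mathcal C=F(G)$ exactly when every record weakly prefers the earlier part of its own cluster to the empty cluster and to the earlier part of every other cluster. Each comparison involves at most two clusters. A comparison with a non-adjacent cluster follows from the one with the empty cluster. This proves (1) and exchangeability.

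Under the hypothesis of separability, exchangeability gives $F(G_1\cup G_2)=F(G_1)\cup F(G_2)$, and likewise for $G_2\cup G_3$. Hence $F(G_1)\cup F(G_2)\cup F(G_3)$ passes the test in (1). This proves separability, and taking $G_2$ empty proves locality.

A monotone change only raises a winning bid or lowers a losing one, which gives monotonicity. When two non-adjacent clusters are merged, the first affected record goes from bid 0 to a negative bid, which gives connectivity.

For (3), the first record whose placement changes receives its favorite option within the union. Its old placement was one of those options. □

Thus, after an update, repairing failed clusters and pairs in any order terminates at the batch result. Only tests involving a cluster touched by the update or by a repair need to be repeated.

### 4.2 The mixed method

Define the *slack* of PIVOT on a graph as
$$\Delta=3\,\mathrm{OPT}-\mathbb E\,CC(\text{PIVOT}).$$

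THEOREM 4.2 (NAIVE COMPLEMENTS PIVOT). *There is an absolute constant $c$ such that, for every similarity graph and every $L\ge2$,*
$$\mathbb E\,CC(\text{NAIVE})\le \mathrm{OPT}+c\left(\mathrm{OPT}/L+L^3\Delta\right).$$
□

We prove this in Section 5. Since $0\le\Delta\le2\,\mathrm{OPT}$, NAIVE has a constant ratio. Optimizing $L$ shows more: on any graph where PIVOT pays $(3-\delta)\mathrm{OPT}$ in expectation, NAIVE pays $(1+O(\delta^{1/4}))\mathrm{OPT}$.

EXAMPLE 4.3. *On an $n$-clique with one edge removed, $\mathrm{OPT}=1$. PIVOT pays $n-2$ if an end of the missing edge comes first, and 1 otherwise, for a mean of $3-6/n$. NAIVE pays $n-2$ only if both ends are among the first three records, for a mean below $1+6/n$.* □

The method MIXED tosses one coin at the outset. It uses NAIVE with probability $\varepsilon$ and PIVOT otherwise.

THEOREM 4.4 (MAIN RESULT). *For some absolute constant $\varepsilon>0$, MIXED has all five properties and ratio $3-\varepsilon$. When run in arrival order, it is a $(3-\varepsilon)$-competitive online algorithm for uniformly random arrivals, and it never moves a record.* □

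PROOF. Take $L=\max(2,c)$, $\Lambda=cL^3$ and $\varepsilon=1/(1+\Lambda)$. By Theorem 4.2, the expected penalty is at most
$$\varepsilon(2\,\mathrm{OPT}+\Lambda\Delta)+(1-\varepsilon)(3\,\mathrm{OPT}-\Delta)=(3-\varepsilon)\,\mathrm{OPT}.$$
The properties follow from Theorem 4.1. Both rules place a record using only its similarities to earlier records. □

## 5. ANALYSIS

Fix an optimal clustering and call its clusters *entities*. Let $K(v)$ be the entity of $v$, and let $n_v=|K(v)|$. Let $m_e=m(u,v)\in[0,1]$ be the penalty that this clustering pays on the pair $e=uv$.

For any weights $\mu$ on pairs, write $\mu(v,A)=\sum_{u\in A\setminus\{v\}}\mu(u,v)$ and $\mu(v)=\mu(v,V)$, and let $|\mu|$ be the total weight. Thus $|m|=\mathrm{OPT}$. Put
$$d(v)=n_v+m(v),\qquad d(uv)=\max(d(u),d(v)).$$

We first show that small slack forces the penalty to be spread thinly. We then show that NAIVE loses little on thinly spread penalty.

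### 5.1 The slack of PIVOT

LEMMA 5.1. *With the second sum taken over all ordered $(e,f)$ that share exactly one end,*
$$\sum_e\frac{m_e}{d(e)}+\sum_{e,f}\frac{m_em_f}{\max(d(e),d(f))}\le74\,\Delta.$$
□

PROOF. Let $H$ be the graph of pairs with $s(u,v)>U_{uv}$. A *mistake* is a non-edge of $H$ inside an entity or an edge of $H$ between entities. Each pair $e$ is a mistake independently with probability $m_e$. Let $d_H(v)$ be $n_v$ plus the number of mistakes at $v$. Then $d_H(v)\ge|K(v)\cup N_H[v]|$, where $N_H[v]$ is the closed neighborhood.

Equivalently, PIVOT repeatedly chooses a uniform remaining record as pivot and removes it with its remaining $H$-neighbors. A pair is *decided* by the first pivot that removes one of its ends. Given $H$, let $q_T$ be the probability that a specified record of a triple $T$ becomes pivot while all of $T$ remains. It does not depend on the record specified.

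Call a mistake *loose* if its decider is one of its ends or forms a mistake with one of them, and *tight* otherwise. Let $X$ count the loose mistakes.

*Step 1: $\mathbb EX\le\Delta$.* As in [1], the expected number of disagreements with $H$ is $3\sum q_T$, summed over triples that span exactly two edges. Each such triple contains a mistake, and each of its mistakes is decided by the third record with probability $q_T$. That decision is tight if the triple has one mistake, and loose if it has more. So we may charge 3 to each tight mistake and $3/2$ to each loose mistake decided by a third record.

Whether a pair $e$ is decided by one of its ends does not depend on $U_e$. If it is not, its outcome does not depend on $U_e$ either, so its expected penalties in $G$ and $H$ agree. If it is, its expected penalty in $G$ is $2s_e(1-s_e)\le2m_e$, and we charge 2 when $e$ is a mistake. Hence $\mathbb E\,CC(\text{PIVOT})\le3\,\mathrm{OPT}-\mathbb EX$.

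*Step 2: counting loose mistakes.* Fix $H$ and let $x=\mathbb E[X\mid H]$. A mistake $uv$ is loose if $u$ is first in $N_H[u]\cup N_H[v]$. Therefore
$$\sum_{\text{mistakes }uv}\frac1{d_H(u)+d_H(v)}\le x.\tag{1}$$

A *wedge* with center $w$ is an unordered pair of mistakes $wu,wv$. It is *empty* if $T=\{u,v,w\}$ spans no edge of $H$. In a nonempty wedge, one of $u,v$, say $v$, has a neighbor in $T$. With probability $q_T$, $v$ decides $wu$, which is then loose. This event serves at most two wedges, so
$$\sum_{\text{nonempty wedges}}q_T\le2x.\tag{2}$$
Also $q_T\ge1/(d_H(u)+d_H(v)+d_H(w))$, since it suffices that $v$ be first in the union of the three closed neighborhoods.

The empty wedges with center $w$ correspond to the non-edges inside $A_w=K(w)\setminus N_H[w]$. Let $E_w$ be the event that $w$ is first in $K(w)\cup N_H[w]$. It has probability at least $1/d_H(w)$, it makes $w$ a pivot, and it holds for at most one $w$ in each entity.

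Condition on an order up to $w$ for which $E_w$ holds. A tight non-edge $uv$ in $A_w$ is decided by a common neighbor $z\in K(w)$. Since $z$ is a later pivot, $z\in A_w$. Later pivots are still uniform, so $z$ decides $uv$ with the same probability as $u$ decides the edge $zv$. Each edge has only one decider. Hence the expected number of tight non-edges in $A_w$ is at most the number of edges in $A_w$ that remain when $w$ is chosen. Each such edge forms a nonempty wedge with center $w$.

Now average and sum over $w$, counting the non-edges in $A_w$ when $E_w$ holds. The loose ones contribute at most $x$, and by (2) the tight ones contribute at most $2x$. So $\sum_{\text{empty wedges}}1/d_H(w)\le3x$, and
$$\sum_{\text{wedges}}\frac1{d_H(u)+d_H(v)+d_H(w)}\le5x.\tag{3}$$

*Step 3: averaging over $H$.* Given that $e$ is a mistake, its denominator in (1) has mean at most $2d(e)+2\le4d(e)$. Given that $e$ and $f$ are mistakes, their denominator in (3) has mean at most $3\max(d(e),d(f))+4\le7\max(d(e),d(f))$. By Jensen's inequality, the two sums in the lemma are at most $4\,\mathbb EX$ and $70\,\mathbb EX$. □

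### 5.2 Deviations of NAIVE

We say that a record *arrives* when it is scanned. Fix an entity $K$ of size $n$ and call its records *members*. At any moment, $j$ is the number of members that have arrived. Conditions on an arriving record are evaluated just before it arrives.

The *lead* of a cluster $C$ is $|C\cap K|-|C\setminus K|$. We include an unlimited supply of empty clusters. A cluster of largest lead is *top*, and $g$ is the difference between the two largest leads. An arriving record *deviates* for $K$ if either

- it is a member and joins a cluster that is not top, or
- it is a non-member and joins a top cluster of positive lead.

Let $b$ count the deviations so far. A member that does not deviate raises $g$ by 1. A non-member that does not deviate cannot lower $g$. A deviation lowers $g$ by at most 1. Hence
$$\text{top lead}\ \ge\ g\ \ge\ j-2b.\tag{4}$$

Let $K_j$ be the set of arrived members. For an arriving member $v$, subtract its winning bid from $\sum_{u\in K_j}(2s(u,v)-1)=j-2m(v,K_j)$. Let $\mathrm{Loss}_K$ be the sum of these differences over $v\in K$. The penalty of any clustering equals $\sum_e s_e$ minus the sum of $2s_e-1$ over pairs inside clusters. Therefore
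$$CC(\text{NAIVE})-\mathrm{OPT}=\sum_K\mathrm{Loss}_K.$$
Winning bids are nonnegative, and by (4) a member bids at least $j-2b-2m(v,K_j)$ for a top cluster. Thus, for the final value of $b$,
$$\mathrm{Loss}_K\le\min(n^2,\,2nb).\tag{5}$$

Call $K$ *stable* at a moment if $b\le1+j/4$. Put $\gamma=1/100$.

LEMMA 5.2. *Suppose $K$ is stable when $v$ arrives.*

*(a) If $v\in K$ deviates, some current cluster $C$ has $m(v,C)>\gamma(j+1+|C|)$.*

*(b) If $v\notin K$ deviates, then $m(v,K_j)\ge(j+1)/14$, and $v$ also deviates for $K(v)$.*

*(c) If $v\in K$ does not deviate, its cluster afterwards holds at least $(j+1)/7$ members.* □

PROOF. Stability and (4) give $\max(1,g)\ge\max(1,j/2-2)\ge(j+1)/7$.

(a) Suppose no such cluster exists. Let $T$ be top and let the lead of $C$ be smaller by $r\ge1$. Then $r\ge(j+1)/7$, $|T|\le2j$ and $|C|\le2j+r$. The bid of $v$ for any cluster $C'$ is within $2m(v,C')$ of its lead. So the bid for $T$ exceeds the bid for $C$ by at least
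$$r-4\gamma(3j+1)-2\gamma r\ge(1-86\gamma)r>0.$$
Hence $v$ joins a top cluster.

(b) The cluster joined has lead $\ell\ge\max(1,g)$. The bid for it is nonnegative and at most $-\ell+2m(v,K_j)$, which gives the inequality. A strict majority of this cluster lies in $K$, so its lead for $K(v)$ is negative.

(c) Its lead afterwards is at least $g+1$. □

### 5.3 Random arrivals

We need two maximal inequalities. The first adapts the Hájek–Rényi argument, and the second adapts the reverse-martingale argument for U-statistics. In both, $\alpha\in(0,1]$ is a fixed constant.

LEMMA 5.3. *Before each arrival, give every waiting record a weight in $[0,1]$ determined by the arrivals so far. Let $W$ be the sum, over all records, of the largest weight each receives. Let $N$ be the running total of the weights that records carry when they arrive. Then*
$$\Pr[N\ge\alpha(j+1)\text{ at some moment}]=O(\mathbb EW/n).$$
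□

PROOF. Before the $i$-th arrival $v_i$, let $j_i$ be the value of $j$ and let $W_i\le W$ be the total waiting weight. If $j_i\le n/2$ and $p_i:=W_i/(n-j_i)\le\alpha/2$, set
$$\xi_i=\text{weight}(v_i)-p_i\mathbf 1[v_i\in K].$$
Otherwise set $\xi_i=0$. In the first case $p_i\le2W/n$. Moreover, given the past, $\xi_i$ has mean 0 and second moment at most $2p_i\Pr[v_i\in K\mid\text{past}]$. So $M_t=\sum_{i\le t}\xi_i/(j_i+1)$ is a martingale with
$$\mathbb EM_t^2\le\frac{4\,\mathbb EW}{n}\sum_{k\ge1}k^{-2}.$$

By Markov's inequality, we may assume $W<\alpha n/4$. Suppose $N\ge\alpha(j+1)$ after step $t$. Since $N\le W$, we have $j<n/4$, so every step up to $t$ falls in the first case. Hence $\sum_{i\le t}\xi_i\ge\alpha(j+1)/2$. Summation by parts bounds the same sum by $2(j+1)\max_i|M_i|$. Thus $\max_i|M_i|\ge\alpha/4$, and Doob's inequality finishes the proof. □

LEMMA 5.4. *Give the $r$-subsets of $V$, where $r\le4$, fixed nonnegative weights of total $W$. With probability $1-O(W/n^r)$, the fully arrived subsets weigh less than $\alpha(j+1)^r$ at every moment.* □

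PROOF. For a subset $A$ with $a$ members and $a'=r-a$ non-members, put $f_A(j)=(j-a)!/(j+a')!$. Let $Z_t$ be the sum of $\text{weight}(A)f_A(j)$ over the subsets of the first $t$ arrivals.

Going back one step deletes a uniform arrived record. This replaces $f_A(j)$, on average, by
$$\frac{(j-a)f_A(j-1)+(t-j-a')f_A(j)}{t}\le f_A(j).$$
Indeed, the first term of the numerator equals $(j+a')f_A(j)$ if $j>a$ and is absent if $j=a$. So $Z$ is a nonnegative supermartingale in reverse time, starting from $O(W/n^r)$. Since $f_A(j)\ge1/(r!\,(j+1)^r)$, its maximal inequality gives the claim. □

Let $\mu$ be weights in $[0,1]$ supported on the pairs that touch $K$, and put $\kappa=\gamma/3$. A record $v$ is a *$\mu$-suspect* at a moment if
$$\mu(v,\text{arrived records})\ge\kappa(j+1).$$
Let $S_\mu$ be the running count of records that were $\mu$-suspects on arrival. The *$\mu$-alarm* sounds when $S_\mu\ge(j+1)/8$.

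Apply Lemma 5.3 first with the weights $\mu(v,\cdot)$, and then with weight 1 on the current suspects. This gives
$$\Pr[v\text{ is ever a }\mu\text{-suspect}]=O(\mu(v)/n),\qquad\Pr[\mu\text{-alarm}]=O(|\mu|/n^2).\tag{6}$$

Let $m_K$ be the restriction of $m$ to the pairs that touch $K$. By Lemma 5.2, only $m_K$-suspects deviate while $K$ is stable. By induction, **$K$ is stable until its $m_K$-alarm sounds.** Together with (5) and (6), this gives $\mathbb E\,\mathrm{Loss}_K=O(|m_K|)$, which already proves that NAIVE has a constant ratio. For thinly spread weights we can gain a factor $L$.

LEMMA 5.5. *Suppose $n\ge L\ge2$ and $\mu(v)\le n/L$ for every record $v$. Then:*

*(a) The final value of $S_\mu$ has mean $O(|\mu|/(Ln))$.*

*(b) With probability $1-O(|\mu|/(Ln^2))$, we have $S_\mu\le1+j/8$ at every moment.* □

PROOF. (a) Fix $v$ and a set of $r\le3$ other records, of which $a$ are members and $a'$ are not. Let $n'=|K\setminus\{v\}|$. Integrating over the hash value of $v$, the probability that this set and exactly $j$ members in all precede $v$ is
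$$\binom{n'-a}{j-a}\int_0^1t^{j+a'}(1-t)^{n'-j}\,dt=\frac{(j+a')!}{(j-a)!}\cdot\frac{(n'-a)!}{(n'+a'+1)!}=O\!\left(\frac{(j+1)^r}{n^{r+1}}\right).$$
Expand the cube of $\mu(v,\text{earlier records})/(j+1)$. The terms with $r$ distinct records have total coefficient $O(\mu(v)^r)$. By Markov's inequality, $v$ is a suspect on arrival with probability
$$O\!\left(\frac{\mu(v)}{n^2}+\frac{\mu(v)^2\log n}{n^3}+\frac{\mu(v)^3}{n^3}\right)=O\!\left(\frac{\mu(v)}{Ln}\right).$$
Now sum over $v$.

(b) Suppose the bound first fails when the $k$-th suspect arrives. Then $k\ge2$, and $j+1\le8k$ at that moment. Let $j_i$ members precede the $i$-th suspect. For $i<k$, minimality gives $j_i+1\ge\max(1,8(i-1))\ge i$. Hence also $j_k+1\ge k-1$.

So for each $i\le k$, the pairs joining the $i$-th suspect to earlier records weigh at least $\kappa i/2$. These sets of pairs are disjoint. Summing over distinct fully arrived pairs, we obtain
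$$\sum_{e\ne f}\mu_e\mu_f=\Omega(k^4)=\Omega((j+1)^4).$$

In the whole graph, the terms with disjoint $e,f$ total at most $|\mu|^2\le|\mu|n^2/L$. The other terms total at most $\sum_v\mu(v)^2\le2|\mu|n/L$. Apply Lemma 5.4 to the former with $r=4$ and to the latter with $r=3$. □

### 5.4 Proof of Theorem 4.2

One difficulty remains. A small entity may have a large penalty toward much bigger entities even when PIVOT has almost no slack, and Lemma 5.5 does not cover this case. We show that records of the bigger entities usually sit in large clusters, where they do no harm.

**Step 1: splitting the penalty.** Consider only pairs with $m_e>0$. Choose as the *head* of $e$ an end $y$ with $d(y)=d(e)$. For each end $v$ of $e$, define
$$\mathrm{load}(v,e)=1+\sum\{m_f: v\in f,\ f\ne e,\ d(f)\le L\,d(e)\}.$$
Call $e$ *exceptional* if some end has $\mathrm{load}(v,e)>d(e)/L^2$, or if its head $y$ has $m(y)>n_y$. Otherwise call it *regular*.

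By Lemma 5.1, the pairs that meet the first condition weigh at most
$$L^2\sum_e\sum_{v\in e}\frac{m_e\,\mathrm{load}(v,e)}{d(e)}=O(L^3\Delta).$$
The other pairs with a given head $y$ all have $d(e)=d(y)$. Their total weight is therefore at most $\mathrm{load}(y,e)\le d(y)/L^2$, for any one of them $e$. If $m(y)>n_y$, this is at most $2m(y)/L^2$. Consequently:

- The exceptional pairs weigh $O(L^3\Delta+\mathrm{OPT}/L^2)$.
- The regular pairs with head $y$ have $d(e)\le2n_y$ and together weigh at most $2n_y/L^2$.

Fix an entity $K$ of size $n$. A regular pair touching $K$ is *near* if $d(e)\le Ln$, and *far* otherwise. Write $m_K=\mu^{\rm exc}+\mu^{\rm near}+\mu^{\rm far}$ accordingly.

Every near pair has $n\le d(e)\le Ln$. So if $v$ is an end of a near pair $e$, then
$$\max(1,\mu^{\rm near}(v))\le\mathrm{load}(v,e)\le n/L.$$
Thus Lemma 5.5 applies to $\mu^{\rm near}$, unless $\mu^{\rm near}=0$, in which case its conclusions are trivial. The head $y$ of a far pair has $n_y>Ln/2$, so it lies outside $K$.

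**Step 2: records of bigger entities.** Call a waiting record $y$ *unsafe* if, for its own entity, the $m_{K(y)}$-alarm has sounded or $y$ is currently an $m_{K(y)}$-suspect. If $y$ is safe on arrival, then $K(y)$ is stable and $y$ does not deviate for it.

For the head $y$ of a far pair, obtain $\mu'$ from $m_{K(y)}$ by raising all weights between $K$ and $K(y)$ to 1. Let $B_y$ be the event that, for $K(y)$, the $\mu'$-alarm ever sounds or $y$ is ever a $\mu'$-suspect. If $y$ is ever unsafe, then $B_y$ holds. By (6) and $n/n_y<2/L$,
$$\Pr[B_y]=O(\pi_y),\qquad\text{where}\quad\pi_y=\frac1L+\frac{m(y)}{n_y}+\frac{|m_{K(y)}|}{n_y^2}.$$
Permuting the members of $K$ among their positions does not affect $B_y$. Hence $B_y$ is independent of the relative order of $K$.

**Step 3: flags.** A waiting record $v$ is *flagged* if any of the following holds.

1. It is a $\mu^{\rm exc}$-suspect.
2. It is a member, and its far weight to the records that were unsafe on arrival is at least $\kappa(j+1)$.
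3. It is a member, and for some entity $K'\ne K$ and some $i\ge1$, its far weight to the first $i$ arrived records of $K'$ is at least $\gamma i/7$.
4. It is an unsafe non-member and a $\mu^{\rm far}$-suspect.

We bound the probability that $v$ ever meets each condition.

1. By (6), it is $O(\mu^{\rm exc}(v)/n)$.
2. Lemma 5.3 with weights $\mu^{\rm far}(v,y)\mathbf 1[y\text{ is unsafe}]$ gives $O(\sum_y\mu^{\rm far}(v,y)\pi_y/n)$.
3. Lemma 5.3 for each $K'$, with $\alpha=\gamma/14$, gives $O(\sum_{K'}\mu^{\rm far}(v,K')/|K'|)=O(\mu^{\rm far}(v)/(Ln))$.
4. Whether a non-member is ever a $\mu^{\rm far}$-suspect depends only on the relative order of $K$. Independence and (6) give $O(\pi_v\,\mu^{\rm far}(v)/n)$.

So the expected number of records ever flagged is $O(\Phi_K/n)$, where
$$\Phi_K=|\mu^{\rm exc}|+\sum_{e\text{ far}}m_e\,\pi_{\mathrm{head}(e)}.$$

**Step 4: accounting for deviations.** We claim that while $K$ is stable, every deviating record is flagged or is a $\mu^{\rm near}$-suspect. Let $v$ be neither.

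Suppose $v\notin K$ deviates. By Lemma 5.2(b), it is unsafe and $m(v,K_j)>3\kappa(j+1)$. Its exceptional and near weights to $K_j$ are each below $\kappa(j+1)$. So it meets condition 4, a contradiction.

Suppose $v\in K$, and let $C$ be any current cluster. Three parts of $m(v,C)$ are each below $\kappa(j+1)$: the exceptional weight, the near weight, and the far weight to records that were unsafe on arrival.

It remains to bound the far weight to records that were safe on arrival. For an entity $K'\ne K$, take its last such record in $C$, and suppose it was the $i$-th of $K'$ to arrive. Lemma 5.2(c) gives $|C\cap K'|\ge i/7$. Since condition 3 fails, the far weight from $v$ to these records of $C\cap K'$ is at most $\gamma i/7\le\gamma|C\cap K'|$. Summing over $K'$ gives $m(v,C)\le\gamma(j+1+|C|)$. By Lemma 5.2(a), $v$ does not deviate. This proves the claim.

**Step 5: summing the losses.** By Lemma 5.3, the number of flagged arrivals is at most $j/8$ at all moments, except with probability $O(\Phi_K/n^2)$. By Lemma 5.5(b), $S_{\mu^{\rm near}}\le1+j/8$ at all moments, except with probability $O(|m_K|/(Ln^2))$.

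When both bounds hold, Step 4 and induction show that $K$ is always stable and that $b$ is at most the sum of the two counts. We use $\mathrm{Loss}_K\le2nb$ in this case and $\mathrm{Loss}_K\le n^2$ otherwise. Step 3 and Lemma 5.5(a) then give
$$\mathbb E\,\mathrm{Loss}_K=O(\Phi_K+|m_K|/L).$$

Each pair touches at most two entities, so $\sum_K|m_K|\le2\,\mathrm{OPT}$. By Step 1,
$$\sum_{e\text{ regular}}m_e\,\pi_{\mathrm{head}(e)}\le\frac{\mathrm{OPT}}L+\frac2{L^2}\sum_y\left(m(y)+\frac{|m_{K(y)}|}{n_y}\right)\le\frac{\mathrm{OPT}}L+\frac{8\,\mathrm{OPT}}{L^2}.$$
Adding the exceptional weight yields $\sum_K\mathbb E\,\mathrm{Loss}_K=O(\mathrm{OPT}/L+L^3\Delta)$, which proves Theorem 4.2. □

## 6. RELATED WORK

The five properties come from [10], and monotonicity is a form of Kleinberg's consistency axiom [11]. Fixing a random order so that a dynamic clustering does not depend on its update history is an idea of Censor-Hillel et al. [5], who maintain PIVOT in this way. Without the five properties, much better ratios are known both offline [9] and dynamically [4].

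For online clustering, Mathieu et al. [13] proved an $\Omega(|V|)$ lower bound under adversarial arrivals. Under random arrivals, the best earlier bound we know is the factor 3 of PIVOT; see the recent account in [6]. No other choice of pivots improves that factor [8].

The closest results to ours are the ratio 2.997 of Behnezhad et al. [3] and the ratio 2.9991 of Lolck et al. [12]. Both exploit the fact that the worst inputs for PIVOT contain near-cliques, and [12] pairs PIVOT with a procedure that removes them. We follow the same general plan. Lemma 5.1 is a weighted, whole-run relative of the one-step bound in [12, Theorem 18], which also treats edgeless triples separately. However, both algorithms inspect complete neighborhoods before placing a record, so they do not run online. Here the second algorithm must act irrevocably on a prefix of the data and have the five properties.

Elsner and Schudy [7] evaluated the naive rule experimentally. Mathieu and Schudy [14] used martingales to obtain additive guarantees for random-order greedy on dense maximum cut. We know of no earlier constant-factor guarantee for the naive rule when minimizing disagreements.

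## 7. CONCLUSION

The five properties are incompatible with optimal correlation clustering, and with any deterministic constant-factor approximation of it. With randomization, the naive rule has all five and a constant ratio. Mixing it with PIVOT brings the ratio below 3, both for exact repair and for online clustering in random order. Our improvement over 3 is qualitative, and we have not bounded the cost of a repair. The best ratio in $[10/9,\,3-\varepsilon]$ remains open, as does the exact ratio of NAIVE.
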